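# Shared Controls without Shared Screening: Sharp Efficiency Bounds for Master Protocol Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian et al. (2024) developed robust inference for the entire concurrently eligible (ECE) population of a master protocol trial, assuming that eligibility for every sub-study is recorded. This article determines what remains possible when eligibility or consent is ascertained only after a sub-study has been drawn, and those who fail are randomized again. If answers and outcomes do not depend on the screening history, ECE effects remain identified, and controls who were never screened for an intervention can still be used to evaluate it. The unbiased weightings of controls are exactly the unit flows on a hypercube. Under positivity conditions, the semiparametric efficiency bound is a minimum electrical energy.

We evaluate this nonparametric bound at a benchmark law, where $K$ screens are passed independently with probability $p$ and outcomes are unrelated to the screens. Sharing controls then multiplies the control variance by at least $\sum_{i\ge0}p(1-p)^{i+1}/(1+ip)$, and this constant is sharp as $K\to\infty$. Complete eligibility records would give $1/K$. At the same law we also bound every adaptive screening protocol. With $b$ screens per individual, comparisons of two active interventions have average variance of order at least $K^2/b$, against order $K$ under complete screening.

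## 1 Introduction

### 1.1 Background

Much of the statistical appeal of a master protocol comes from letting one control group serve several comparisons. Qian et al. (2024) gave this practice a model-free foundation. They defined effects on the ECE population, which consists of everyone who could have been randomized to either of the arms being compared. They then constructed robust estimators and derived the efficiency bound. Their randomization assumption requires an *observed* baseline variable that determines all assignment probabilities. In particular, each individual's eligibility for every open sub-study must be known.

That information is costly, because each sub-study may have its own tests and its own consent form. An alternative is to draw a sub-study first and screen for it afterwards, as in the HEALEY ALS platform trial (Paganoni et al., 2022). An individual who fails can then be offered another sub-study. A control enrolled in one sub-study may or may not belong to the ECE population of another, and the record usually does not say which. Concern about such noncomparable controls is a reason why FDA (2023) advises against sub-study-specific consent; see also Dodd et al. (2021).

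### 1.2 Two questions

*1. Can controls be shared robustly when their eligibility is unknown?*

They can, provided that screen failures are randomized again and that the screening history does not affect answers or outcomes. Every enrolled individual is represented by an edge of a hypercube, and each unit flow on that hypercube gives an estimator that needs no correct working model (Theorem 1). Under positivity conditions we find the efficiency bound (Theorem 2). The two arms behave differently. Controls from all sub-studies are useful, whereas the outcomes of re-randomized individuals on active treatment cannot contribute to a comparison with control.

*2. How much of the efficiency of complete screening can be recovered?*

We answer this at a benchmark law with independent screens and outcomes unrelated to them. The benefit of sharing controls saturates as sub-studies are added, at an explicit sharp constant (Theorem 3). We optimize over protocols that stop at the first successful screen, with a bound that is sharp as $K\to\infty$ (Theorem 4). Finally, we give lower bounds for arbitrary adaptive screening in terms of the number of screens performed, and a protocol that matches their order (Theorem 5).

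### 1.3 Prior work

The closest work is Qian et al. (2024). Concurrent estimands are also studied by Santacatterina et al. (2024) and Bofill Roig et al. (2026). Wan et al. (2026) extend the ECE framework to participants who re-enroll after completing a sub-study. In these settings the variables that determine assignment are observed. To our knowledge, efficiency bounds for ECE effects under incomplete screening have not been obtained before.

Several of our tools are borrowed. Signed weights that recover a latent subpopulation come from instrumental variable analysis (Imbens and Rubin, 1997; Abadie, 2003), and our augmentation follows Robins et al. (1994). Variances appear as effective resistances in block designs (Tjur, 1991) and network meta-analysis (Rücker, 2012). Those networks connect treatments or blocks, whereas ours connects screening histories. Flows on the hypercube occur in the theory of random orderings (Fiorini, 2004) and of the Shapley value (Stern and Tettenhorst, 2019). The martingale step in Theorem 5 is the one behind the sequential information inequality of Wolfowitz (1947).

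### 1.4 Outline of the article

Section 2 gives a two-study example and Section 3 the general setting. Section 4 constructs the estimators, and Section 5 states the theory. Section 6 contains numerical values of the bounds, and Section 7 concludes. All proofs are in the Supplement.

## 2 A Stylized Trial

The SIMPLIFY trial analyzed by Qian et al. (2024) has two sub-studies, one for users of hypertonic saline (HS) and one for users of dornase alfa (DA). Let $e_1$ and $e_2$ indicate eligibility for them. Suppose, hypothetically, that eligibility were checked only when a sub-study was offered, and that an individual who failed were offered the other one. Offering HS first with probability $1/2$ in the first enrollment window and $3/4$ in the second reproduces the actual assignment probabilities. Only the recorded information changes.

Enrolled individuals then have four kinds of record.

| Record | Indicator of the population sampled |
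|---|---|
| Passed screen 1 at the first offer | $e_1$ |
| Passed screen 2 at the first offer | $e_2$ |
| Failed screen 2, then passed screen 1 | $e_1(1-e_2)$ |
| Failed screen 1, then passed screen 2 | $e_2(1-e_1)$ |

Only the first row is a representative sample of the ECE population $\{e_1=1\}$, so pooling the rows is biased in general. However,

$$e_1=e_2+e_1(1-e_2)-e_2(1-e_1).$$

The controls in the last three rows therefore supply a second estimate of the same control mean, in which the last row has negative weight. No such detour exists for intervention 1, which is never given in rows two and four.

## 3 Estimand

### 3.1 Screening and randomization

There are $K\ge2$ sub-studies, and sub-study $k$ compares intervention $k$ with a common control, labeled 0. An observed baseline variable $Z$ with finitely many values determines the set $M(Z)\subseteq\{1,\dots,K\}$ of sub-studies that may be offered. Let $S\subseteq M(Z)$ be the set whose specific screens the individual would pass, and put $e_k=I(k\in S)$.

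The full data $U=(Z,S,Y^{(0)},\dots,Y^{(K)})$ are independent and identically distributed over the $n$ individuals who enter the protocol. The potential outcomes have finite second moments. The model places no other restriction on the law of $U$.

**Assumption 1 (Screening protocol).** A known rule, using $Z$ and random numbers independent of $U$, reveals some of the $e_k$ one at a time. Each choice may depend on the earlier answers. The rule then assigns control ($A=0$), assigns an intervention $k$ for which $e_k=1$ has been revealed ($A=k$), or does not enroll the individual. The observation $O$ consists of $Z$, the screening record and, for enrolled individuals, $A$ and $Y=Y^{(A)}$.

This notation presumes that neither $S$ nor the potential outcomes are altered by the screening history, and that the control is the same in all sub-studies.

**Assumption 2 (First-pass protocol).** The members of $M(Z)$ are offered in a random order until one is passed. Write $a=(F,k)$ if the screens in $F$ were failed and screen $k$ was then passed. The individual receives control with probability $c_a\in(0,1)$ and intervention $k$ otherwise. The probability $\nu_a$ that the order starts with the members of $F$, followed by $k$, is positive for every $a$.

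Both $\nu_a$ and $c_a$ may depend on $Z$, which we suppress. Individuals with $S=\emptyset$ are not enrolled. Given $Z$ and $a$, the order within $F$ is independent of $U$ and $A$. We therefore drop it from $O$, which changes no efficiency bound. The record $a=(F,k)$ occurs with probability $\nu_a\chi_a$ given $U$, where

$$\chi_a=e_k\prod_{l\in F}(1-e_l).$$

### 3.2 Treatment effects

Under Assumption 2, the assignment probabilities are known functions of $(Z,S)$, and intervention $j$ has positive probability exactly when $e_j=1$. For enrolled individuals, the randomization assumption of Qian et al. (2024) thus holds with design variable $(Z,S)$, except that this variable is not fully observed. Their ECE effects are

$$\Delta_j=E(Y^{(j)}-Y^{(0)}\mid e_j=1),\qquad \Delta_{jk}=E(Y^{(j)}-Y^{(k)}\mid e_j=e_k=1).$$

We use these estimands for every protocol, assume that the conditioning events have positive probability, and write $p_j=P(e_j=1)$.

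Let $V_j$ and $V_{jk}$ be the semiparametric efficiency bounds on the $\sqrt n$ scale, with value $\infty$ if the estimand is not pathwise differentiable. They bound the asymptotic variance of regular estimators and the local asymptotic minimax risk of all estimators. They refer to $n\to\infty$ with $K$ fixed, and limits in $K$ are taken afterwards.

## 4 Estimation Methods

### 4.1 Weighting by flows

Fix $j$ and a stratum $z$ with $j\in M(z)$. Consider the hypercube whose vertices are the subsets of $M(z)$, and regard the record $a=(F,k)$ as the edge from $F$ to $F\cup\{k\}$. The *first-offer edge* is $a_j=(\emptyset,j)$.

For a real function $f$ on the edges, $\operatorname{div}f(F)$ is its sum over edges leaving $F$ minus its sum over edges entering $F$. Let $\mathbf 1_F$ be the unit vector at vertex $F$. We call $f$ a *unit flow* if

$$\operatorname{div}f=d,\qquad d=\mathbf 1_\emptyset-\mathbf 1_{\{j\}}.$$

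Negative values of $f$ are allowed. For an individual with record $a$, define

$$W^j=\frac{I(a=a_j,\,A=j)}{\nu_{a_j}(1-c_{a_j})},\qquad W^0(f)=\frac{I(A=0)f_a}{\nu_ac_a},\qquad W^*(f)=\frac{f_a}{\nu_a}.$$

All three weights are zero if the individual is not enrolled or $j\notin M(Z)$. Clearly $E(W^j\mid U)=e_j$.

**Lemma 1.** *Under Assumptions 1–2, $E\{W^0(f)\mid U\}=e_j$ for every possible value of $U$ if and only if $f$ is a unit flow in every stratum with $j\in M(z)$. The same holds for $W^*(f)$.*

The simplest unit flow equals 1 on $a_j$ and 0 elsewhere, and it uses first offers only. Without re-randomization, only edges leaving $\emptyset$ would be available, and this would be the only unit flow.

For another example, take a uniform order on $K$ sub-studies and any constant $\lambda$. Give each enrolled individual the weight

$$\lambda+K\,I(j\text{ is offered first})(e_j-\lambda).\tag{1}$$

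Its conditional mean given $U$ is $e_j$. Averaging over the order within $F$ gives a unit flow. Its ratio $f_a/\nu_a$ equals $\lambda+K(1-\lambda)$ on $a_j$, equals $\lambda(1-K/|F|)$ when $j\in F$, and equals $\lambda$ otherwise.

### 4.2 The augmented estimator

Choose unit flows $\hat f,\hat g$ and working means $\hat\mu_j(z),\hat\mu_0(z)$, all of which may depend on the data. With $\mathbb P_n$ denoting the sample average, set

$$\hat\Delta_j=\frac{\mathbb P_n\big[W^j\{Y-\hat\mu_j(Z)\}-W^0(\hat f)\{Y-\hat\mu_0(Z)\}+W^*(\hat g)\{\hat\mu_j(Z)-\hat\mu_0(Z)\}\big]}{\mathbb P_nW^*(\hat g)}.\tag{2}$$

To choose the flows, we give the edges positive resistances $r=(r_a)$. For a vector $x$ on the vertices that sums to zero, define the minimum energy

$$\Phi(r;x)=\min\Big\{\sum_ar_af_a^2:\ \operatorname{div}f=x\Big\}.$$

The minimizer is unique, solves a linear system, and is continuous in $(r,x)$. The number $\Phi(r;d)$ is the effective resistance between $\emptyset$ and $\{j\}$.

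## 5 Asymptotic Theory

### 5.1 Asymptotic normality and the efficiency bound

**Theorem 1.** *Under Assumptions 1–2, suppose that $(\hat f,\hat g,\hat\mu_j,\hat\mu_0)$ converges in probability to any fixed $(f,g,\mu_j,\mu_0)$. Then $\sqrt n(\hat\Delta_j-\Delta_j)$ converges in distribution to $N(0,E\psi^2/p_j^2)$, where*

$$\psi=W^j\{Y-\mu_j(Z)\}-W^0(f)\{Y-\mu_0(Z)\}+W^*(g)\{\mu_j(Z)-\mu_0(Z)-\Delta_j\}.$$

*The plug-in estimator $\mathbb P_n\hat\psi^2/\{\mathbb P_nW^*(\hat g)\}^2$ of the variance is consistent.*

Theorem 1 allows outcomes and treatment effects to depend arbitrarily on $S$. For the exact efficiency bound we need a positivity condition.

**Assumption 3 (Positivity).** In each stratum, every nonempty subset of $M(z)$ has positive probability as a value of $S$. For each arm $l$, the conditional laws of $Y^{(l)}$ given the possible values of $S$ in that stratum have the same null sets.

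For $l\in\{0,j\}$, let $m_l(z)$ and $\sigma_l^2(z)$ be the mean and variance of $Y^{(l)}$ given $Z=z$ and $e_j=1$. In stratum $z$, write $P_a=P(\chi_a=1\mid Z=z)$ and define

$$r_a^*=\frac{P_a}{\nu_a},\qquad r_a^1=\frac{P_a}{\nu_a(1-c_a)},\qquad r_a^0(y)=\frac{P(\chi_a=1\mid Z=z,\,Y^{(0)}=y)}{\nu_ac_a}.$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

*(a) The influence function of a regular asymptotically linear estimator of $\Delta_j$ can depend on the outcome of an actively treated individual only if that individual's record is $a_j$.*

*(b) The efficiency bound is $V_j=p_j^{-2}E[I\{j\in M(Z)\}B(Z)]$, where*

$$B(z)=r^1_{a_j}\sigma_j^2(z)+\min_x\Big[\Phi(r^1;x)+E\Big\{\Phi\big(r^0(Y^{(0)});\,\{m_j(z)-\Delta_j-Y^{(0)}\}d-x\big)\,\Big|\,Z=z\Big\}\Big]$$

*and $x$ ranges over vectors that sum to zero.*

*(c) At a law with $Y^{(0)}\perp S\mid Z$, the resistances $r^0$ do not depend on $y$, and*

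$$B(z)=r^1_{a_j}\sigma_j^2(z)+\Phi(r^0;d)\,\sigma_0^2(z)+\Phi(r^*;d)\{m_j(z)-m_0(z)-\Delta_j\}^2.\tag{3}$$

*Estimator (2) attains this bound when $\mu_l=m_l$ and $f,g$ are the minimum-energy unit flows for $r^0,r^*$.*

The choices in (c) can be estimated consistently. The means are estimated from individuals with record $a_j$. The probability $P_a$ is estimated by $\{n_a(z)+1\}/\{n(z)\nu_a\}$, where $n(z)$ is the stratum size and $n_a(z)$ counts record $a$. The independence in (c) specifies where the bound is evaluated. It is not known to the analyst, and the estimator remains valid when it fails.

### 5.2 The limit of control sharing

From now on there is one stratum, with all $K$ sub-studies open. Each screen has marginal pass rate $p\in(0,1)$, and $q=1-p$. The potential outcomes are independent of $S$ and have common variance $\sigma^2>0$. If in addition $e_1,\dots,e_K$ are independent, we speak of the *benchmark law*. The model remains nonparametric.

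In this subsection the protocol is first-pass, with uniform order and $c_a=c$. Under Assumption 3, formula (3) gives

$$V_j=\frac{K\sigma^2}{p}\Big(\frac1{1-c}+\frac{\rho}{c}\Big),\qquad \rho=\frac{\Phi(r^*;d)}{Kp}.\tag{4}$$

Using first offers only corresponds to replacing $\rho$ by 1. If $S$ were recorded in the same trial, the bound of Qian et al. (2024) would apply, with assignment probabilities $(1-c)e_j/|S|$ and $c$. At the benchmark law it gives

$$V_j^{\rm obs}=\frac{\sigma^2}{p}\Big\{\frac{1+(K-1)p}{1-c}+\frac1c\Big\},\qquad V_{jk}^{\rm obs}=\frac{2\sigma^2\{2+(K-2)p\}}{(1-c)p^2}.\tag{5}$$

Thus $\rho$ is the factor by which sharing multiplies the control variance, and complete records correspond to $\rho=1/K$.

Let $\delta=\int_0^\infty e^{-t}(1+t)^{-1}dt=0.5963\ldots$ be the Euler–Gompertz constant, and define

$$\rho_\infty(p)=\sum_{i=0}^\infty\frac{p\,q^{i+1}}{1+ip}.$$

**Theorem 3.** *Consider the uniform first-pass protocol above.*

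*(a) At the benchmark law, $\rho$ equals*

$$\rho_K(p)=\frac1K+\frac{K-1}{K}\,\frac q{D_1},$$

*where $D_{K-1}=1+q$ and, for $1\le l\le K-2$,*

$$D_l=1+q-\frac{q\,l(K-l-1)}{(l+1)(K-l)D_{l+1}}.$$

*(b) For every $K\ge2$,*

$$\rho_\infty(p)\le\rho_K(p)\le\rho_\infty(p)+\frac{1-\rho_\infty(p)}K.$$

*Moreover, $\delta q\le\rho_\infty(p)\le q$, and $\rho_\infty(p)\to\delta$ as $p\to0$.*

*(c) For arbitrarily dependent screens with a common pass rate that satisfy Assumption 3, $1/K\le\rho\le\rho_K(0)$. Here $\rho_K(0)$ is the expression in (a) at $q=1$. Both bounds are sharp over this class. Also $\rho_K(0)\le3/4$, and $\rho_K(0)\to\delta$ as $K\to\infty$.*

By (b), at the benchmark law the controls of the whole trial are worth at most $1.68/q$ first-offer control groups, however many sub-studies there are. By (c), sharing removes at least a quarter of the control variance under any dependence among the screens.

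The explicit weight (1) with $\lambda=p$ has second moment at most $p^2+Kpq$. It therefore achieves a factor of at most $q+p/K$ without solving a network problem.

**Corollary 1 (Comparison of two active interventions).** *For the same protocol, at the benchmark law,*

$$V_{jk}=\frac{2\sigma^2K\{1+(K-1)q\}}{(1-c)p^3}.$$

*Hence $V_{jk}/V_{jk}^{\rm obs}\sim Kq/p^2$ as $K\to\infty$.*

### 5.3 Lower bounds over protocols

Let $\bar V$ be the average of $V_j$ over $j$, and let $\bar V_{\rm pair}$ be the average of $V_{jk}$ over pairs. With complete screening and $c=K^{-1/2}$, formula (5) gives $\bar V\sim K\sigma^2$. The next theorem finds how close a first-pass protocol can come to this value.

**Theorem 4.** *At the benchmark law, every protocol satisfying Assumptions 1–2 has $\bar V\ge K\sigma^2\,\Gamma(p)$, where*

$$\Gamma(p)=\begin{cases}\dfrac1{p\{1-\rho_\infty(p)\}},&\rho_\infty(p)\le1/2,\\[3mm] \dfrac{4\rho_\infty(p)}p,&\rho_\infty(p)>1/2.\end{cases}$$

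*The infimum of $\bar V/(K\sigma^2)$ over these protocols converges to $\Gamma(p)$ as $K\to\infty$.*

One could also continue screening after a pass, screen controls more heavily than others, or adapt in any other way to the answers. The last theorem covers all such protocols.

**Theorem 5.** *Consider the benchmark law.*

*(a) Every protocol satisfying Assumption 1 that uses an expected number $b>0$ of screens per individual has*

$$\bar V\ge K\sigma^2\Big(1+\frac{2q}{pb}\Big),\qquad \bar V_{\rm pair}\ge K(K-1)\sigma^2\,\frac{2q}{pb}.$$

*The constant 2 in the first inequality cannot be replaced by a larger universal constant.*

*(b) Let $K\ge16$, let $N$ be an integer with $2\le N\le K/4$, and put $\varepsilon=K^{-1/2}+N/K$. Some protocol with $b\le2N$ satisfies, for all $j\ne k$,*

$$V_j\le K\sigma^2\Big\{\frac{1+q/(pN)}{1-\varepsilon}+\frac q{pN}+K^{-1/2}\Big\},\qquad V_{jk}\le\frac{2K(K-1)\sigma^2}{(1-\varepsilon)(N-1)p^2}.$$

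For a fixed even budget $b\ge4$ and $K\to\infty$, the smallest relative excess of $\bar V$ over $K\sigma^2$ thus lies between $2q/(pb)$ and $4q/(pb)$. A number of screens that does not grow with $K$ is enough for nearly efficient comparisons with control. For comparisons between active interventions and fixed $p$, the order $K$ in (5) requires a number of screens proportional to $K$.

## 6 Results

The numbers below evaluate the formulas of Section 5. They are not simulations or analyses of patient outcomes.

**Table 1.** The control variance factor $\rho_K(p)$ and the optimal first-pass factor $\Gamma(p)$.

| Pass rate | $K=2$ | $K=3$ | $K=5$ | $K\to\infty$ | $\Gamma(p)$ |
|---|---|---|---|---|---|
| $p=0.9$ | 0.545 | 0.395 | 0.275 | 0.095 | 1.23 |
| $p=0.75$ | 0.600 | 0.472 | 0.371 | 0.220 | 1.71 |
| $p=0.5$ | 0.667 | 0.569 | 0.494 | 0.386 | 3.26 |
| $p\to0$ | 0.750 | 0.689 | 0.648 | 0.596 | $\infty$ |
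| $S$ recorded | 0.500 | 0.333 | 0.200 | 0 | 1 |

The first two rows of Table 2 concern the stylized trial of Section 2. We take the proportions reported for SIMPLIFY by Qian et al. (2024): 427 individuals on both therapies, 18 on HS only and 139 on DA only. The order is uniform, $c=1/2$, and outcomes are independent of $S$ with common variance.

The network is a square with resistances proportional to $445$, $566$, $18$ and $139$. For the HS comparison, the optimal flow sends $723/1168$ along the first-offer edge and the remainder around the other three sides.

**Table 2.** Asymptotic variances in units of $\sigma^2$. The last two rows use the benchmark law with $K=5$, $p=0.9$, $c=1/4$ and uniform order.

| Comparison | First offers only | Efficiency bound | Bound with $S$ recorded |
|---|---|---|---|
| HS versus control | 10.50 | 8.50 | 7.77 |
| DA versus control | 8.25 | 6.25 | 5.68 |
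| Active versus control | 29.63 | 13.52 | 11.26 |
| Active versus active | – | 25.61 | 15.47 |

In the three comparisons with control, flow weighting closes between 73% and 88% of the gap between the first-offer analysis and complete records. It requires no additional screening.

## 7 Summary and Recommendations

Complete eligibility records are not necessary for robust inference on ECE effects, but their absence has an unavoidable cost. When screening follows the choice of sub-study, we recommend randomizing screen failures again, recording the failed screens, and using estimator (2). At the benchmark law this recovers most of the benefit of shared controls when failures are uncommon. If comparisons among many active interventions matter, Theorem 5 shows that broad screening cannot be avoided.

The main substantive assumption is that the screening history changes neither answers nor outcomes. This is more plausible for laboratory criteria than for consent. We have treated discrete baseline strata, and have constructed an estimator attaining the bound only at the laws in Theorem 2(c). The exact optimum for a given screening budget, within the range left by Theorem 5, remains open.

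# Supplement: Technical Proofs

## S1 Standard facts

**Efficiency bounds.** The estimands and the law of $O$ depend only on the laws of $(Z,S,Y^{(l)})$, $l=0,\dots,K$. We may therefore represent the true law with potential outcomes that are mutually independent given $(Z,S)$, and we do so throughout. The full-data influence functions are

$$\Psi_j=\frac{e_j(Y^{(j)}-Y^{(0)}-\Delta_j)}{p_j},\qquad \Psi_{jk}=\frac{e_je_k(Y^{(j)}-Y^{(k)}-\Delta_{jk})}{P(e_j=e_k=1)}.$$

The law of $U$ is unrestricted and the law of $O$ given $U$ is known. We use the following standard result for such models (van der Vaart, 1998, Sections 25.3 and 25.5; Bickel et al., 1993, Section 3.3). The score operator is $h\mapsto E\{h(U)\mid O\}$, and the gradients of an estimand with full-data influence function $\Psi$ are the square-integrable solutions $\varphi$ of

$$E\{\varphi(O)\mid U\}=\Psi(U).\tag{S1}$$

The influence function of any regular asymptotically linear estimator is a gradient. The efficiency bound $V$ is the least value of $E\varphi^2$ among gradients.

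For square-integrable $h(U)$, equation (S1) gives $E(\Psi h)=E\{\varphi\,E(h\mid O)\}$. By the Cauchy–Schwarz inequality,

$$V\ge\frac{\{E(\Psi h)\}^2}{E[\{E(h\mid O)\}^2]}.\tag{S2}$$

**Dirichlet's principle.** For a function $u$ on the vertices, put $\nabla u(F,k)=u(F\cup\{k\})-u(F)$. Then (Lyons and Peres, 2016, Chapter 2)

$$\Phi(r;d)=\max_u\Big\{2\nabla u(a_j)-\sum_a\frac{\nabla u(a)^2}{r_a}\Big\}.\tag{S3}$$

In particular, $1/\Phi(r;d)\le\sum_a\nabla u(a)^2/r_a$ whenever $\nabla u(a_j)=1$.

## S2 Proof of Lemma 1

Put $I_F(s)=I(s\cap F=\emptyset)$ for $s\subseteq M(z)$. Since $\chi_{(F,k)}=I_F-I_{F\cup\{k\}}$,

$$\sum_af_a\chi_a(s)=\sum_F\operatorname{div}f(F)\,I_F(s).\tag{S4}$$

The functions $I_F$ are linearly independent. Indeed, $I_F(s)=I\{F\subseteq M(z)\setminus s\}$, and the inclusion matrix is triangular with unit diagonal when sets are ordered by size. The left side of (S4) always vanishes at $s=\emptyset$. Thus two edge functions give the same left side for all nonempty $s$ if and only if they have the same divergence.

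Both conditional means in the lemma equal $\sum_af_a\chi_a$. Also $e_j=\chi_{a_j}$, and the indicator of the edge $a_j$ has divergence $d$. The lemma follows. ∎

## S3 Proof of Theorem 1

Let $X$ be the finite vector containing the indicators of the possible values of $(Z,a,A)$ and their products with $Y$. Write $\vartheta=(f,g,\mu_j,\mu_0)$. Then $\psi=\kappa(\vartheta)^TX$ for a continuous function $\kappa$.

Whenever $f$ and $g$ are unit flows, Lemma 1 gives $E(\psi\mid U)=p_j\Psi_j$, whatever the working means. Hence $\kappa(\vartheta)^TEX=0$ for every such $\vartheta$, including the realized value of $\hat\vartheta$. It follows that

$$\sqrt n(\hat\Delta_j-\Delta_j)=\frac{\kappa(\hat\vartheta)^T\sqrt n(\mathbb P_nX-EX)}{\mathbb P_nW^*(\hat g)}.$$

The denominator converges in probability to $p_j$. The central limit theorem and Slutsky's theorem give the stated limit. The variance estimator is consistent because $\mathbb P_nXX^T\to EXX^T$ and the estimated coefficients converge. ∎

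## S4 Proof of Theorem 2

Fix a stratum, and put $d=0$ if $j\notin M(z)$. Equation (S1) at $S=\emptyset$ forces a gradient to vanish on unenrolled individuals. On record $a$, write

$$p_j\varphi=\frac{I(A=0)\,t_a^0(Y)}{\nu_ac_a}+\frac{I(A\ne0)\,t_a^1(Y)}{\nu_a(1-c_a)}.$$

Let $t^{1,k}$ equal $t^1$ on edges of the form $(F,k)$ and zero elsewhere.

By Assumption 3, the joint laws of the potential outcomes given $S=s$ are product measures with the same null sets for all nonempty $s$. By (S4), equation (S1) is therefore equivalent to

$$\operatorname{div}t^0(y_0)+\sum_{k\in M(z)}\operatorname{div}t^{1,k}(y_k)=(y_j-y_0-\Delta_j)\,d\tag{S5}$$

almost everywhere with respect to a product measure.

**(a)** If a sum of functions of separate coordinates vanishes almost everywhere, Fubini's theorem shows that each is almost everywhere constant. Thus $\operatorname{div}t^{1,k}(y)-I(k=j)\,y\,d$ does not depend on $y$. The edges in direction $k$ share no vertices, so $t^1_{(F,k)}=\operatorname{div}t^{1,k}(F)$. Consequently

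$$t^1_a(y)=I(a=a_j)\{y-m_j(z)\}+\bar t_a$$

for constants $\bar t_a$. This proves (a).

**(b)** Put $x=\operatorname{div}\bar t$. The only remaining content of (S5) is

$$\operatorname{div}t^0(y)=\{m_j(z)-\Delta_j-y\}d-x.$$

In a stratum without $j$, the zero function is optimal. In any other stratum,

$$p_j^2E(\varphi^2\mid Z=z)=r^1_{a_j}\sigma_j^2(z)+\sum_ar_a^1\bar t_a^2+E\Big\{\sum_ar_a^0(Y^{(0)})\,t_a^0(Y^{(0)})^2\,\Big|\,Z=z\Big\}.$$

For fixed $x$, minimize over $\bar t$, and over $t^0(y)$ separately for each $y$. Assumption 3 makes $r_a^0(y)$ positive almost everywhere, so the minimizer is unique and measurable in $y$. The resistances are bounded above, so its expected energy is finite. Minimizing the resulting coercive quadratic function of $x$ gives $B(z)$.

**(c)** Now $\Phi(r^0;\cdot)$ is a fixed quadratic form. With $\tau=m_j(z)-m_0(z)-\Delta_j$, the expectation in $B(z)$ equals

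$$\sigma_0^2(z)\,\Phi(r^0;d)+\Phi(r^0;\tau d-x).$$

Since $1/r_a^0+1/r_a^1=1/r_a^*$, the minimum of $r_a^0v^2+r_a^1w^2$ subject to $v+w=f_a$ is $r_a^*f_a^2$. Hence

$$\min_x\{\Phi(r^1;x)+\Phi(r^0;\tau d-x)\}=\tau^2\,\Phi(r^*;d),$$

which proves (3).

With $\mu_l=m_l$, the first two terms of $\psi$ have disjoint supports and mean zero given $(Z,a,A)$. The third term is a function of $(Z,a)$. The three terms are therefore orthogonal, and their second moments given $Z=z$ are the three terms of (3). ∎

## S5 An auxiliary sequence

**Lemma S1.** *For $0<p<1$, there is a positive decreasing sequence $(\alpha_l)_{l\ge1}$ with $\alpha_1=\rho_\infty(p)$ such that*

$$(1+q)l\alpha_l-q(l-1)\alpha_{l-1}-l\alpha_{l+1}=q\,I(l=1),\qquad l\ge1,\tag{S6}$$

*where the middle term is zero for $l=1$. Moreover,*

$$\sum_{l\ge1}\eta_l\le\frac1{\rho_\infty(p)}-1,\qquad\text{where}\quad \eta_l=\frac{l(\alpha_l-\alpha_{l+1})^2+\alpha_{l+1}^2}{q^l\alpha_1^2}.\tag{S7}$$

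**Proof.** Define

$$\omega(t)=(1-t/q)^{q/p}(1-t)^{-1/p},\qquad \alpha_l=\int_0^qt^{l-1}\omega(t)\,dt.$$

This sequence is positive and decreasing. The substitution $t=q(1-x)/(1-qx)$ gives

$$\alpha_1=\int_0^1\frac{q\,x^{q/p}}{1-qx}\,dx=\sum_{i\ge0}\frac{q^{i+1}}{i+1/p}=\rho_\infty(p).$$

The function $\Pi(t)=(1-t)(q-t)\omega(t)$ satisfies $\Pi(0)=q$, $\Pi(q)=0$ and $\Pi'(t)=-(1+q-t)\omega(t)$. Integrating $\{t^{l-1}\Pi(t)\}'$ over $[0,q]$ gives (S6).

Put $J_0=1$ and $J_l=q^{-l}l(\alpha_l-\alpha_{l+1})\ge0$ for $l\ge1$. Equation (S6) says that $J_{l-1}-J_l=q^{1-l}\alpha_l$. Thus

$$\alpha_1^2\eta_l=J_l(\alpha_l-\alpha_{l+1})+(J_l-J_{l+1})\alpha_{l+1}=J_l\alpha_l-J_{l+1}\alpha_{l+1}.$$

Every partial sum of these terms is at most $J_1\alpha_1=(1-\alpha_1)\alpha_1$, which proves (S7). ∎

We will use the test potentials

$$u_j(F)=I(j\in F)\,\alpha_{|F|}/\alpha_1,\qquad u_j(\emptyset)=0.$$

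Call $l=|F|$ the *level* of the edge $a=(F,k)$. Then $\nabla u_j(a_j)=1$, and

$$q^{-l}\sum_{j=1}^K\nabla u_j(a)^2=\begin{cases}1,&l=0,\\ \eta_l,&l\ge1.\end{cases}\tag{S8}$$

For any distribution of the order, the probabilities $\nu_a$ sum to one on each level. At the benchmark law, $P_a=pq^l$.

## S6 Proof of Theorem 3

**(a)** The number $K\rho$ is the effective resistance for the edge resistances $q^l/\nu_a$. Let $F_l$ be the set of the first $l$ entries of a uniform permutation. By (S3),

$$K\rho=\max_u\Big[2\nabla u(a_j)-\sum_{l=0}^{K-1}q^{-l}E\big[\{u(F_{l+1})-u(F_l)\}^2\big]\Big].$$

The objective is concave and invariant under permutations fixing $j$. Averaging over these permutations, we may restrict attention to

$$u(F)=s_{|F|}+v_{|F|}\{I(j\in F)-|F|/K\}.$$

The variables $X_l=I(j\in F_l)-l/K$ have mean zero, with

$$EX_l^2=\frac{l(K-l)}{K^2},\qquad EX_lX_{l+1}=\frac{l(K-l-1)}{K^2}.$$

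The objective therefore separates as

$$\Big\{2(s_1-s_0)-\sum_{l=0}^{K-1}q^{-l}(s_{l+1}-s_l)^2\Big\}+\Big\{\frac{2(K-1)}Kv_1-\frac{Q(v)}{K^2}\Big\},\tag{S9}$$

where

$$Q(v)=\sum_{l=1}^{K-1}q^{-l}\big\{(1+q)l(K-l)v_l^2-2l(K-l-1)v_lv_{l+1}\big\}.$$

The first part of (S9) has maximum 1.

For the second part, set $\tilde v_l=\{q^{-l}l(K-l)\}^{1/2}v_l$ and $\beta_l=l(K-l-1)/\{(l+1)(K-l)\}$. Then

$$Q=(1+q)\sum_{l=1}^{K-1}\tilde v_l^2-2\sum_{l=1}^{K-2}(q\beta_l)^{1/2}\tilde v_l\tilde v_{l+1}.$$

Minimize successively over $\tilde v_{K-1},\dots,\tilde v_2$. The pivots are $D_l=1+q-q\beta_l/D_{l+1}$, and induction shows that each is at least 1. The minimum is $D_1\tilde v_1^2=(K-1)D_1v_1^2/q$. The second part of (S9) thus has maximum $(K-1)q/D_1$, which proves (a).

**(b)** Apply (S3) with $u_j$ and sum over $j$. By symmetry, (S8) and (S7),

$$\frac{K}{K\rho_K}\le1+\sum_{l\ge1}\eta_l\le\frac1{\rho_\infty}.$$

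This is the lower bound.

For the upper bound, let $D_l^*=1+q-\alpha_{l+1}/\alpha_l>0$. Equation (S6) gives $D_1^*=q/\rho_\infty$ and $D_{l+1}^*=ql\alpha_l/\{(l+1)\alpha_{l+1}\}$. Hence

$$D_l^*=1+q-\frac{ql}{(l+1)D_{l+1}^*}.$$

We have $D_{K-1}\ge D_{K-1}^*$ and $\beta_l\le l/(l+1)$, so backward induction gives $D_1\ge D_1^*$. Thus $q/D_1\le\rho_\infty$, and the upper bound follows from (a).

Finally, let $\xi$ be standard exponential and $G=\lfloor\xi/(-\log q)\rfloor$. Then $P(G=i)=pq^i$, so

$$\rho_\infty=q\,E\{(1+pG)^{-1}\}.$$

Since $0\le pG\le\xi$, we obtain $\delta q\le\rho_\infty\le q$. Since $pG\to\xi$ as $p\to0$, bounded convergence gives $\rho_\infty\to\delta$.

**(c)** A unit flow has total value 1 on the $K$ edges leaving $\emptyset$, each of which has resistance $Kp$. Its energy is therefore at least $p$, so $\rho\ge1/K$.

To see sharpness, let all the $e_k$ coincide with probability $1-\epsilon$ and be independent otherwise, keeping the pass rate $p$. As $\epsilon\to0$, all resistances above level 0 tend to zero. Send flow $1/K$ along $a_j$ and along each path $\emptyset,\{k\},\{j,k\},\{j\}$ with $k\ne j$. Its energy tends to $p$.

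For the upper bound, $P_a\le p$ on every edge, and $\Phi(r;d)$ is nondecreasing in each resistance. The calculation in (a) remains valid for edge resistances $1/\nu_a$, that is, with $q=1$. This gives $\rho\le\rho_K(0)$. Independent screens with $p\to0$ approach equality.

Letting $p\to0$ in (b) gives $\delta\le\rho_K(0)\le\delta+(1-\delta)/K$. The last expression is below $3/4$ for $K\ge3$, and $\rho_2(0)=3/4$. ∎

## S7 Proof of Corollary 1

We have

$$e_je_k=\chi_{(\emptyset,j)}-\chi_{(\{k\},j)}=\chi_{(\emptyset,k)}-\chi_{(\{j\},k)}.$$

Repeat Section S4 with $p^2$ in place of $p_j$. The right side of (S5) becomes

$$(y_j-y_k-\Delta_{jk})(\mathbf 1_\emptyset-\mathbf 1_{\{j\}}-\mathbf 1_{\{k\}}+\mathbf 1_{\{j,k\}}).$$

The argument for part (a) forces $t_a^1(y)$ to be affine with slopes $1,-1,-1,1$ on the edges $(\emptyset,j)$, $(\{k\},j)$, $(\emptyset,k)$, $(\{j\},k)$, respectively. The variance within these four groups gives

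$$V_{jk}\ge\frac{2\sigma^2}{p^4}\cdot\frac{Kp+K(K-1)pq}{1-c}.$$

Centering each outcome at its arm mean and setting all other terms to zero yields a gradient that attains equality. The ratio follows from (5). ∎

## S8 Proof of Theorem 4

Write $R_j=\Phi(r^0;\mathbf 1_\emptyset-\mathbf 1_{\{j\}})$. By (3),

$$V_j=\frac{\sigma^2}{p^2}\Big\{\frac p{\nu_{a_j}(1-c_{a_j})}+R_j\Big\}.$$

Put $C=\sum_j\nu_{a_j}c_{a_j}$ and $\Lambda=1/\rho_\infty-1$. Apply (S3) with $u_j$, sum over $j$, and use $c_a\le1$ above level 0. By (S8) and (S7),

$$\sum_j\frac1{R_j}\le\frac{C+\Lambda}{p}.$$

Also $\sum_j\nu_{a_j}(1-c_{a_j})=1-C$. The inequality between arithmetic and harmonic means now gives

$$\bar V\ge\frac{K\sigma^2}p\Big(\frac1{1-C}+\frac1{C+\Lambda}\Big).\tag{S10}$$

On $[0,1)$, the right side is minimized at $C=\max\{0,(1-\Lambda)/2\}$, where it equals $K\sigma^2\Gamma(p)$.

For sharpness, fix $C\in(0,1)$. Use a uniform order, with $c_a=C$ on level 0 and $c_a=1-1/K$ on the other levels. In (S9), level 0 contributes $(s_1-s_0)^2$ to the first sum and $(K-1)v_1^2$ to $Q$. Multiply these contributions by $C$ and the remaining quadratic terms by $1-1/K$. The same maximization gives

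$$\frac{R_j}p=\frac1C+\frac{K-1}{C+(1-1/K)(D_1/q-1)}.$$

Theorem 3 implies $q/D_1\to\rho_\infty$, so $R_j/(Kp)\to1/(C+\Lambda)$. Thus (S10) is an asymptotic equality for each $C\in(0,1)$. Taking the infimum over $C$ completes the proof. ∎

## S9 Proof of Theorem 5

**(a)** Let $T$ be the set of screens performed, and define

$$L=\sum_{k=1}^K(e_k-p),\qquad L_T=\sum_{k\in T}(e_k-p),\qquad H_T=\sum_{k\in T}(e_k-p)^2.$$

At the benchmark law, each newly revealed answer is Bernoulli$(p)$ given the past. Hence $L_T$ is the final value of a martingale with at most $K$ steps, and

$$EL_T=0,\qquad EL_T^2=EH_T=bpq.\tag{S11}$$

The probability of a screening record and assignment given $S$ depends only on the revealed answers, and the outcomes are independent of $S$. Given $O$, the unrevealed answers therefore remain independent Bernoulli$(p)$ variables. Write $\tilde Y^{(l)}=Y^{(l)}-EY^{(l)}$.

For $\Delta_j$, put $\gamma=1/(pb)$ and take

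$$h_j=\tilde Y^{(j)}(1+\gamma L)-\gamma\,\tilde Y^{(0)}(e_j-p).$$

Then $E(\Psi_jh_j)=\sigma^2(1+2\gamma q)$, and

$$E(h_j\mid O)=I(A=j)\,\tilde Y^{(j)}(1+\gamma L_T)-\gamma\,I(A=0,\,j\in T)\,\tilde Y^{(0)}(e_j-p).$$

Each individual receives at most one arm. By (S11),

$$\sum_jE[\{E(h_j\mid O)\}^2]\le\sigma^2\big[E\{(1+\gamma L_T)^2\}+\gamma^2EH_T\big]=\sigma^2(1+2\gamma q).$$

Inequality (S2) and the inequality between arithmetic and harmonic means give $\bar V\ge K\sigma^2(1+2\gamma q)$.

For $\Delta_{jk}$, take

$$h_{jk}=\tilde Y^{(j)}(e_k-p)-\tilde Y^{(k)}(e_j-p).$$

Then $E(\Psi_{jk}h_{jk})=2q\sigma^2$, and

$$\sum_{j<k}E[\{E(h_{jk}\mid O)\}^2]=\sigma^2E\sum_{j\ne k}I(A=j,\,k\in T)(e_k-p)^2\le\sigma^2bpq.$$

The same two inequalities give $\bar V_{\rm pair}\ge\binom K2\,4q^2\sigma^2/(bpq)$, which is the second bound.

Suppose that the first bound held with a constant $\kappa$ in place of 2. First-pass protocols have $b\le1/p$, so Theorem 4 would give $\Gamma(p)\ge1+\kappa q$. For $q\le1/2$, the inequality $\rho_\infty\le q$ gives $\Gamma(p)\le p^{-2}=1+2q+O(q^2)$. Letting $q\to0$ shows that $\kappa\le2$.

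**(b)** Place each individual at random in one of three groups.

1. With probability $K^{-1/2}$, assign control without screening.
2. With probability $N/K$, perform all $K$ screens and assign control.
3. With probability $1-\varepsilon$, screen a uniformly chosen set $T$ of size $N$. Assign a uniformly chosen member of $S\cap T$, or do not enroll if this set is empty.

The expected number of screens is at most $2N$. Define

$$w_0=pK^{1/2}I(\text{group 1})+\frac KN(e_j-p)I(\text{group 2}),\qquad w_j=\frac{K\,|S\cap T|}{N(1-\varepsilon)}I(A=j),$$

$$w_{jk}=\frac{K-1}{N-1}\,I(k\in S\cap T)\,w_j.$$

Given $U$, the means of $w_0$ and $w_j$ are $e_j$, and the mean of $w_{jk}$ is $e_je_k$. Hence

$$\frac{w_j\tilde Y^{(j)}-w_0\tilde Y^{(0)}}{p}\qquad\text{and}\qquad\frac{w_{jk}\tilde Y^{(j)}-w_{kj}\tilde Y^{(k)}}{p^2}$$

are functions of $O$ that solve (S1) for $\Delta_j$ and $\Delta_{jk}$. In each, the two terms have disjoint supports. Direct calculation gives

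$$Ew_0^2=p^2K^{1/2}+\frac{Kpq}N,\qquad Ew_j^2=\frac{Kp\{1+(N-1)p\}}{N(1-\varepsilon)},$$

$$Ew_{jk}^2=\frac{K(K-1)p^2\{2+(N-2)p\}}{N(N-1)(1-\varepsilon)}.$$

The second moments of the two gradients are $\sigma^2(Ew_j^2+Ew_0^2)/p^2$ and $2\sigma^2Ew_{jk}^2/p^4$. Since $2+(N-2)p\le N$, these give the stated bounds. ∎
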